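# A SHORT PROOF OF STRONG POLYNOMIALITY FOR SINGLE-SOURCE UNCAPACITATED FLOWS WITH A FIXED NUMBER OF NONLINEAR CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the single-source uncapacitated concave cost flow problem is solvable in strongly polynomial time when the number of nonlinear arc costs is fixed and their values come from an oracle. The proof consists of one exchange argument and one shortest path computation.

*Key words and phrases.* Concave cost flow, production-transportation problem, exchange argument, shortest path, strong polynomiality.

## 1. The Problem

Consider a directed graph $G=(V,A)$ with $N$ nodes and $n$ arcs. One node $s$ is the *source*, and $m\ge 1$ other nodes $t_1,\dots,t_m$ are *sinks*, with demands $d_1,\dots,d_m>0$. A vector $x\in R_+^A$ is a *feasible flow* if its net inflow is $d_j$ at each $t_j$, $-\sum_j d_j$ at $s$, and zero elsewhere. Let $X$ be the set of feasible flows. We assume that every sink can be reached from $s$, that is, $X\neq\emptyset$.

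Given a set $K$ of $k$ arcs, write $x_K$ for the restriction of $x$ to $K$. We study the problem

$$\text{(P)}\qquad \min\{f(x)\mid x\in X\},\qquad f(x)=h(x_K)+\langle c,x\rangle ,$$

where $c\in R^A_+$ and $h:R_+^K\to R$ is concave and nondecreasing. Continuity is not required, so fixed charges are allowed. Two special cases are of interest.

The first is the flow problem FP($k$). Each arc $a\in K$ has a concave cost $g_a:R_+\to R_+$, and the other arcs have nonnegative linear costs. Here $h(x_K)=\sum_{a\in K}g_a(x_a)$ and $c_K=0$. Monotonicity is automatic, since a concave function on $R_+$ that ever decreases is unbounded below.

The second is the production-transportation problem with $r$ factories and $m$ customers:

$$\mathrm{PTP}(r)\qquad \min\Big\{h(y)+\sum_{i,j}c_{ij}x_{ij}\ \Big|\ \sum_{j=1}^m x_{ij}=y_i,\ \ \sum_{i=1}^r x_{ij}=d_j,\ \ x_{ij}\ge0\Big\},$$

with $c_{ij}\ge 0$ and $h$ concave and nondecreasing. This is (P) for the graph with a zero-cost arc from $s$ to each factory $i$ and an arc of cost $c_{ij}$ from $i$ to each $t_j$. The set $K$ consists of the $r$ arcs leaving $s$.

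The values of $h$ are supplied by an oracle. We call an algorithm *strongly polynomial* if it uses a number of arithmetic operations, comparisons and oracle calls polynomial in $N+n$, and if, on rational data, it forms only numbers whose length is polynomial in that of the data and the oracle's answers.

With no restriction on $k$ the flow problem is NP-hard [4]. The case $k=1$ was treated in [5], [6], [9]. Tuy, Ghannadan, Migdalas and Värbrand [10], [11] proved strong polynomiality for every fixed $k$ by way of PTP($k+1$). (Their paper [10] also allows a fixed number of sources, which we do not consider.) Tuy [8] kept the reduction to PTP($r$) and simplified the rest. He passes to a parametric linear program by a separation argument, then uses duality to cover the parameter space with at most $(m+1)^{r(r-1)/2}$ cells, each giving one candidate solution. The general method of Onn and Rothblum [7, Theorem 2.6] can also be applied to PTP($r$). It obtains its candidates by enumerating the vertices of a zonotope.

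The proof below works on $G$ itself. It needs no reduction to PTP($r$), no parametric program and no cell decomposition. We guess how many sinks are served through each arc of $K$, and choose the cheapest routes with these counts as though every demand were 1. We then send the true demands along those routes. This gives at most $(m+1)^k$ candidates for FP($k$), and at most $\binom{m+r-1}{r-1}$ for PTP($r$).

Two ingredients have earlier sources. Perturbing a flow within its support is the classical device in the theory of extreme flows (see Zangwill [12]). Indexing by counts appears in tropical geometry. Building on [2], Dochtermann, Joswig and Sanyal [3, Theorem 2.9 and Corollary 2.10] show that the maximal cells of a tropical hyperplane arrangement are determined by their "coarse types", and they obtain the same binomial bound. In the language of PTP($r$), a coarse type lists the number of customers of each factory. We use none of these results. Our contribution is the direct exchange argument of Section 2, which we have not seen applied to this problem.

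## 2. Equivalent Finite Problem

We identify a directed walk with the vector in $R^A_+$ that records how often it traverses each arc. A *routing* is a list $W=(W_1,\dots,W_m)$ in which $W_j$ is a walk from $s$ to $t_j$. With $w=\sum_j W_j$, we call $w_K$ the *type* of the routing and $\langle c,w\rangle$ its *length*. Neither notion involves the demands.

For each $\nu\in\{0,\dots,m\}^K$ that occurs as a type, let $W^\nu$ be a shortest routing of type $\nu$, with ties broken arbitrarily. (Section 3 constructs one.) Put

$$x^\nu=\sum_{j=1}^m d_jW^\nu_j\in X, \tag{1}$$

and let $\mathcal X$ be the collection of these flows. It has at most $(m+1)^k$ members and does not depend on $h$.

**Proposition 1.** *The collection $\mathcal X$ contains an optimal solution of* (P).

*Proof.* Every point of the polyhedron $X\subset R_+^A$ is a convex combination of vertices plus a nonnegative vector. As $f$ is concave and nondecreasing, a cheapest vertex $x$ is optimal.

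Let $U$ be the set of nodes that cannot be reached from $s$ along arcs with $x_a>0$. No flow enters $U$ and $s\notin U$, so $U$ contains no sink. We may therefore choose, for each $j$, a simple path $P_j$ from $s$ to $t_j$ on which $x$ is positive. These paths form a routing of some type $\nu\in\{0,\dots,m\}^K$. We show that $x^\nu$ is optimal.

Put $p=\sum_jP_j$ and $w=\sum_jW^\nu_j$. By the choice of $W^\nu$,

$$w_K=p_K,\qquad \langle c,w\rangle\le\langle c,p\rangle. \tag{2}$$

Take $\varepsilon>0$ with $\varepsilon p\le x$, and move the same amount $\varepsilon$ from each $P_j$ to $W_j^\nu$:

$$x'=x-\varepsilon p+\varepsilon w\ \ge\ \varepsilon w .$$

Since $P_j$ and $W^\nu_j$ have the same ends, $x'\in X$. By (2), $f(x')\le f(x)$, so $x'$ is optimal too.

Now take $\delta\in(0,1)$ with $\delta d_j\le\varepsilon$ for all $j$. Then $\delta x^\nu\le\varepsilon w\le x'$, so $x''=(x'-\delta x^\nu)/(1-\delta)$ is nonnegative. Being an affine combination of feasible flows, it lies in $X$. The concavity of $f$ and the optimality of $x'$ give

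$$f(x')\ \ge\ \delta f(x^\nu)+(1-\delta)f(x'')\ \ge\ \delta f(x^\nu)+(1-\delta)f(x').$$

Hence $f(x^\nu)\le f(x')$. □

It remains to find a shortest routing of each type.

## 3. Construction of the Collection $\mathcal X$

We trace the walks $W_1,\dots,W_m$ one after another, counting the uses of each arc of $K$. To do so, form a graph $H$ whose nodes are the triples

$$(j,v,\mu)\in\{1,\dots,m+1\}\times V\times\{0,\dots,m\}^K .$$

Let $e_a\in R^K$ be the unit vector of $a$ if $a\in K$, and zero otherwise. For $j\le m$, the graph $H$ has the following arcs whenever both ends are nodes:

$$(j,u,\mu)\to(j,v,\mu+e_a)\quad\text{of length } c_a,\ \text{ for } a=(u,v)\in A, \tag{3}$$

$$(j,t_j,\mu)\to(j+1,s,\mu)\quad\text{of length } 0. \tag{4}$$

An arc (3) extends the current walk. An arc (4) ends it and returns to the source. The numbers of nodes and of arcs of $H$ are each at most

$$M=(m+1)^{k+1}(N+n).$$

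**Proposition 2.** *For fixed $k$, all the flows $x^\nu$ and their linear costs $\langle c,x^\nu\rangle$ can be computed in $O(M\log M)$ operations.*

*Proof.* Counts never decrease while a routing is traced. So, for $\nu\in\{0,\dots,m\}^K$, the routings of type $\nu$ correspond exactly to the walks in $H$ from $(1,s,0)$ to $(m+1,s,\nu)$, with the same lengths. Thus one shortest path tree rooted at $(1,s,0)$ shows which types occur and supplies every $W^\nu$. Arc lengths are nonnegative, so Dijkstra's algorithm with a binary heap finds such a tree in $O(M\log M)$ operations [1, Chapter 4].

Along a path of the tree the pair $(j,\mu)$ takes at most $(k+1)m+1$ values, each on at most $N$ nodes. Reading off $W^\nu$ and computing $x^\nu$ and $\langle c,x^\nu\rangle$ therefore takes $O(mN+n)$ operations per type, and $O(M)$ in all. □

The main result follows.

**Corollary 1.** *For fixed $k$, problem* (P), *and in particular* FP($k$), *is solvable in strongly polynomial time, with $O(M\log M)$ operations and at most $(m+1)^k$ evaluations of $h$.*

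*Proof.* Compute $\mathcal X$ by Proposition 2 and return its cheapest member, which is optimal by Proposition 1. The distances in $H$ and the components of each $x^\nu$ are sums of $O(mN)$ input numbers. These numbers and the costs $\langle c,x^\nu\rangle$ therefore have polynomial length. □

This already covers PTP($r$), but for that problem the construction reduces to a single recursion and gives better bounds.

**Corollary 2.** *For fixed $r$,* PTP($r$) *is solvable in strongly polynomial time, with $O(m^r)$ operations and at most $\binom{m+r-1}{r-1}$ evaluations of $h$.*

*Proof.* A routing is now an assignment of customers to factories. Its type is one of the $\binom{m+r-1}{r-1}$ vectors in $Z^r_+$ with sum $m$. For $\mu\in Z_+^r$ with sum $j\le m$, let $C(\mu)$ be the least length of an assignment of customers $1,\dots,j$ that gives $\mu_i$ of them to factory $i$. Distinguishing the factory of customer $j$, and writing $e_i$ for the $i$th unit vector, we get

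$$C(0)=0,\qquad C(\mu)=\min_{i:\ \mu_i>0}\{C(\mu-e_i)+c_{ij}\}. \tag{5}$$

The table has $\binom{m+r}{r}=O(m^r)$ entries, each a sum of at most $m$ costs. Tracing back the minimizers yields each of the $O(m^{r-1})$ flows $x^\nu$, with its linear cost, in $O(m)$ operations. Proposition 1 completes the proof. □

Since $\binom{m+r-1}{r-1}\le(m+1)^{r-1}\le(m+1)^{r(r-1)/2}$, the number of candidates never exceeds the bound of [8].

*Remark.* A remark in [8, Section 3] states that it suffices for $h$ to be quasiconcave, even when $f$ is not. That extension is false. In PTP(2) take $m=1$, $d_1=1$, $c_{11}=0$, $c_{21}=1$ and $h(y)=y_1^2$, which is continuous, nondecreasing and quasiconcave on $R^2_+$. The total cost $y_1^2+1-y_1$ equals $1$ at both vertices and $3/4$ at $y_1=1/2$, so no vertex is optimal.

Our results do extend to the case where $h$ is nondecreasing and $f$ itself is quasiconcave on $X$, by a linearization in the spirit of [8]. Fix $x\in X$. For each $\pi\in R^K_+$, Proposition 1 with $\langle\pi,\cdot\rangle$ in place of $h$ gives

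$$\min_\nu\big\{\langle c,x^\nu\rangle+\langle\pi,x^\nu_K-x_K\rangle\big\}\le\langle c,x\rangle .$$

Maximizing the left side over $\pi\ge 0$ is the linear programming dual of minimizing $\langle c,z\rangle$ over $z\in\operatorname{conv}\mathcal X$ with $z_K\le x_K$. The dual is feasible and bounded by $\langle c,x\rangle$, so some such $z$ has $\langle c,z\rangle\le\langle c,x\rangle$. Hence $f(x)\ge f(z)\ge\min_\nu f(x^\nu)$.

The complete algorithm for (P) is as follows.

1) Compute a shortest path tree of $H$ rooted at $(1,s,0)$. For PTP($r$), fill in the table (5) instead.

2) For each type $\nu$ that is reached, read off $W^\nu$ and form the flow $x^\nu$ by (1).

3) Return a flow $x^\nu$ with the least value of $f$.

Step 1 uses neither the demands nor $h$. The demands first enter in step 2, and the oracle is called only in step 3.
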